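# The Size of Dynamic Multipliers for One Real Parameter on Infinite-Dimensional Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral Quadratic Constraint (IQC) tests for a constant real parameter depend on a filter that must be fixed before any optimization begins. We ask how large this filter has to be when one parameter $\delta\in[-1,1]$ acts on a channel of finite or infinite dimension. Let $G$ be a causal, bounded, linear and robustly stable plant, and let $\bar\gamma$ be the largest gain of $G(I-\delta G)^{-1}$. First, we show that a cascade of $k$ copies of $G$ gives a hard IQC certificate whenever $\bar\gamma<k+1$, with an explicit scaling that depends only on $k$. Next, we show that the constant $k+1$ cannot be increased for any $k$, even with full-block scalings. Finally, we consider the Kalman-Yakubovich-Popov (KYP) test for Partial Integral Equations (PIEs), with Partial Integral (PI) storage functions. The same filter passes this test if gain bounds below $k+1$ have PI storage functions at $k+1$ prescribed parameter values. For a system of $4m$ transport equations with $\bar\gamma\le7\lambda$, the least number of distributed states in any well-posed PIE filter that passes the test lies between $m(\lambda/\pi-1/2)$ and $28m\lambda$, however many finite-dimensional states are allowed.

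## I. Introduction

The standard way to account for a real constant parameter in a feedback loop is the $(D,G)$-scaling of Fan, Tits and Doyle [1]. In the IQC framework [2], such a scaling consists of a filter $H$, applied to the input and the output of the uncertainty, and a constant quadratic form $\mathcal K$. Finding $\mathcal K$ is a convex problem, but $H$ has to be supplied by the user.

For finite-dimensional systems with one repeated real parameter, these scalings are lossless [3], so a sufficiently long filter succeeds; see [4, Sec. 5]. Related lifting methods produce Lyapunov functions that depend on the parameter [5], [6], and for one parameter the required polynomial degree is bounded in terms of the state dimension [7]. However, the approximation arguments do not specify the length of the filter. Moreover, a bound in terms of the state dimension gives no information for a Partial Differential Equation (PDE).

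Talitckii, Seiler and Peet [8] extended hard IQCs to infinite-dimensional channels and allowed $H$ itself to be a PDE. Their filters are chosen by hand. In one example $H$ contains a near copy of the plant. In another it contains an exact copy, and this greatly enlarges the reported stability interval. The subsequent $\mu$-analysis framework [9] uses static multipliers for the parametric blocks. These examples suggest two questions that, to our knowledge, have not been considered. How much is one more copy of the plant worth? And could a better designed filter be much smaller?

We answer these questions in three steps, for one parameter in $[-1,1]$ and a bounded, robustly stable plant with worst-case closed-loop gain $\bar\gamma$. First, we prove that $k$ copies suffice if
$$\bar\gamma<k+1$$
(Theorem 4). For $k=0$ this is the small-gain condition. It follows that the multipliers of [8] are lossless on channels of any dimension, with a filter length that does not depend on that dimension.

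Next, we prove that $k+1$ is the best constant for every $k$ (Theorem 8).

Finally, we turn to the KYP test of [8], which uses PI storage functions. We construct a solution of this test from PI storage functions for $k+1$ fixed-parameter gain bounds (Theorem 10). We then give transport equations for which no well-posed PIE filter that passes the test improves on the cascade by more than a constant factor in the number of distributed states, once the parameter range is large (Theorem 12). In particular, filters with PDE states are sometimes indispensable in this test, and no single well-posed PIE filter serves all robustly stable plants.

## II. Notation

**Signals.** For a real Hilbert space $\mathbf H$, we denote by $\mathbf L_{e,\mathbf H}$ the space of locally square-integrable functions $[0,\infty)\to\mathbf H$. We write
$$\langle\mathbf u,\mathbf v\rangle_T=\int_0^T\langle\mathbf u(t),\mathbf v(t)\rangle\,dt,\qquad\|\mathbf u\|_T^2=\langle\mathbf u,\mathbf u\rangle_T .$$
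Stacked vectors are written as tuples. A real matrix acts blockwise on tuples of vectors, and an operator on $\mathbf H$ acts on signals pointwise in time.

**Systems.** A *system* is a causal bounded linear operator between such signal spaces. A system $G$ satisfies $\|G\mathbf u\|_T\le\|G\|\,\|\mathbf u\|_T$ for all $T$.

**PI operators.** Let $\mathbf Z^{(r_0,r)}=\mathbb R^{r_0}\times L_2^r[0,1]$. The class $\Pi_4$ consists of the operators
$$\begin{bmatrix}x\\ \mathbf x\end{bmatrix}\mapsto\begin{bmatrix}Px+\int_0^1Q_1(\theta)\mathbf x(\theta)d\theta\\ Q_2(s)x+R_0(s)\mathbf x(s)+\int_0^sR_1(s,\theta)\mathbf x(\theta)d\theta+\int_s^1R_2(s,\theta)\mathbf x(\theta)d\theta\end{bmatrix}$$
with bounded coefficients and separable $R_1,R_2$. This class is closed under sums, products, adjoints and concatenation [8], [10]. Each of its members differs by a compact operator from multiplication by $R_0$ on the $L_2$ component.

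## III. Feedback with a Real Constant Parameter

Let $G$ be a system on $\mathbf L_{e,\mathbf H}$, and consider the loop
$$\mathbf v=G\mathbf u+\mathbf f,\qquad\mathbf u=\delta\mathbf v+\mathbf e .$$
It is well-posed and stable exactly when $I-\delta G$ has a causal bounded inverse. In this case we define
$$G_\delta=G(I-\delta G)^{-1},\qquad\gamma(\delta)=\|G_\delta\| .$$

**Definition 1.** The system $G$ is **robustly stable** if the loop is well-posed and stable for every $\delta\in[-1,1]$. We then set $\bar\gamma=\max_{|\delta|\le1}\gamma(\delta)$.

The maximum exists because $G_\delta$ is continuous in norm, by the Neumann series.

### A. Multipliers

**Definition 2.** A bounded self-adjoint operator $\mathcal K$ is **admissible** if
$$\left\langle\begin{bmatrix}\mathbf w\\ \delta\mathbf w\end{bmatrix},\mathcal K\begin{bmatrix}\mathbf w\\ \delta\mathbf w\end{bmatrix}\right\rangle\ge0\qquad\text{for all }\mathbf w\text{ and all }|\delta|\le1 .$$
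A system $H$, called a filter, **certifies** $G$ if there exist an admissible $\mathcal K$ and $\varepsilon>0$ such that
$$\left\langle\begin{bmatrix}HG\mathbf u\\H\mathbf u\end{bmatrix},\mathcal K\begin{bmatrix}HG\mathbf u\\H\mathbf u\end{bmatrix}\right\rangle_T\le-\varepsilon\|\mathbf u\|_T^2\qquad\text{for all }\mathbf u\text{ and all }T>0.\tag{1}$$

Admissibility implies that $\delta I$ satisfies the hard IQC defined by $\Psi=\operatorname{diag}(H,H)$ and $\mathcal K$. Inequality (1) is the condition on the plant in the IQC theorem [8, Thm. 6]. The admissible operators include the $(D,G)$-scalings of [8, Lemma 10],
$$K=\begin{bmatrix}P&R\\R^*&-P\end{bmatrix},\qquad P=P^*\ge0,\quad R^*=-R .\tag{2}$$
Our constructions use only (2), with real matrices $P$ and $R$. Our lower bounds allow every admissible $\mathcal K$, that is, every full-block scaling.

### B. Problem formulation

The filter with $k$ copies of the plant is
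$$H_k\mathbf u=(\mathbf u,G\mathbf u,\dots,G^k\mathbf u).$$
We seek the largest constant $\gamma_k$ such that $H_k$ certifies every robustly stable $G$ with $\bar\gamma<\gamma_k$. We also wish to compare the size of $H_k$ with the size of the smallest successful filter.

**Remark:** The filter $H_1$ is the one used in [8, Example 2]. We borrow only its form. The output in that example contains the spatial derivative of a transport state, so the plant as posed there is not bounded and is not covered by our results.

## IV. The Main Theorem

Fix a partition $-1=d_0<d_1<\dots<d_{k+1}=1$. For $0\le j\le k$, let $c_j$ be the midpoint of $[d_j,d_{j+1}]$ and let $h_j$ be half its length. The small-gain condition on this subinterval is described by the quadratic form
$$q_j(a,b)=\langle a-d_jb,\,a-d_{j+1}b\rangle=\|a-c_jb\|^2-h_j^2\|b\|^2 .$$
We will merge these $k+1$ forms into one scaling of the form (2). To this end, define
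$$\ell_j(z)=\prod_{i\ne j,\,j+1}(1-d_iz)=\sum_{i=0}^k\ell_{ji}z^i,\qquad p(z)=\prod_{i=1}^k(1-d_iz)=\sum_{i=0}^kp_iz^i .$$

**Lemma 3.** There exist a real matrix $K$ of the form (2) and a constant $\kappa>0$, depending only on the partition, with the following property. Given vectors $u_0,\dots,u_{k+1}$ in a real Hilbert space, set
$$u_+=(u_1,\dots,u_{k+1}),\quad u_-=(u_0,\dots,u_k),\quad\alpha_j=\sum_{i=0}^k\ell_{ji}u_i,\quad\beta_j=\sum_{i=0}^k\ell_{ji}u_{i+1}.$$
Then
$$\left\langle\begin{bmatrix}u_+\\u_-\end{bmatrix},K\begin{bmatrix}u_+\\u_-\end{bmatrix}\right\rangle=-\sum_{j=0}^kh_j\,q_j(\alpha_j,\beta_j),\tag{3}$$
$$\sum_{j=0}^kh_j\left(\|\alpha_j\|^2+\|\beta_j\|^2\right)\ge\kappa\sum_{i=0}^{k+1}\|u_i\|^2 .\tag{4}$$

*Proof.* We start from the telescoping sum
$$\sum_{j=0}^k\frac{2h_j}{(1-d_jz)(1-d_{j+1}z)}=\sum_{j=0}^k\left(\frac{d_{j+1}}{1-d_{j+1}z}-\frac{d_j}{1-d_jz}\right)=\frac2{1-z^2}.$$
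Multiplying by $\frac12\prod_{i=0}^{k+1}(1-d_iz)^2$ gives
$$\sum_{j=0}^kh_j\,\ell_j(z)^2(1-d_jz)(1-d_{j+1}z)=(1-z^2)\,p(z)^2 .\tag{5}$$
Now define
$$F(y,z)=\sum_{j=0}^kh_j\,\ell_j(y)\ell_j(z)\left[(1-c_jy)(1-c_jz)-h_j^2yz\right].$$
The polynomial $(1-yz)p(y)p(z)-F(y,z)$ is symmetric and has degree at most $k+1$ in each variable. By (5), it vanishes when $y=z$. Hence there is a real skew-symmetric matrix $R$ such that
$$(yz-1)\,p(y)p(z)+(y-z)\sum_{a,b=0}^kR_{ab}\,y^az^b=-F(y,z).$$
Set $P_{ab}=p_ap_b$ and define $K$ by (2). Applying the linear functional $y^az^b\mapsto\langle u_a,u_b\rangle$ to the last identity yields (3).

For (4), note that the span of the polynomials $\ell_j$ and $z\ell_j$ contains $\prod_{i\ne j}(1-d_iz)$ for every $0\le j\le k+1$. After reversing their coefficients, these become the Lagrange polynomials $\prod_{i\ne j}(z-d_i)$. They therefore span all polynomials of degree at most $k+1$. Thus each $u_i$ is a fixed linear combination of the $\alpha_j$ and $\beta_j$, which implies (4). ∎

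We also need an elementary inequality. Given numbers $0<g_j<1/h_j$, choose $\theta_j$ with $h_j^2<\theta_j<g_j^{-2}$. Then there exists $\epsilon>0$ such that, for all $j$, $a$ and $b$,
$$\theta_j\left(g_j^2\|a-c_jb\|^2-\|b\|^2\right)\le q_j(a,b)-\epsilon\left(\|a\|^2+\|b\|^2\right).\tag{6}$$
Indeed, $q_j(a,b)$ minus the left-hand side equals $(1-\theta_jg_j^2)\|a-c_jb\|^2+(\theta_j-h_j^2)\|b\|^2$.

**Theorem 4 (Small gain with $k$ copies).** Suppose that $G$ is robustly stable and that $h_j\gamma(c_j)<1$ for $0\le j\le k$. Then $H_k$ certifies $G$, with the matrix $K$ of Lemma 3. In particular, one matrix $K$, depending only on $k$, serves all robustly stable $G$ with $\bar\gamma<k+1$.

*Proof.* Choose $g_j$ with $\gamma(c_j)<g_j<1/h_j$. Given $\mathbf u$ and $T$, apply Lemma 3 in $L_2([0,T];\mathbf H)$ with $u_i=G^i\mathbf u$. Then $u_+=H_kG\mathbf u$ and $u_-=H_k\mathbf u$. Moreover,
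$$\beta_j=G\alpha_j=G_{c_j}(\alpha_j-c_j\beta_j),$$
so that $\|\beta_j\|_T\le g_j\|\alpha_j-c_j\beta_j\|_T$. By (6),
$$q_j(\alpha_j,\beta_j)\ge\epsilon\left(\|\alpha_j\|_T^2+\|\beta_j\|_T^2\right).$$
Now (3) and (4) give (1) with $\varepsilon=\epsilon\kappa$. For the last claim, take the uniform partition, for which $h_j=1/(k+1)$. ∎

If the partition is adapted to the plant, the maximum of the gain can be replaced by its integral.

**Corollary 5.** If $G$ is robustly stable and $\int_{-1}^1\gamma(\delta)\,d\delta<(k+1)\ln4$, then $H_k$ certifies $G$ with a real matrix of the form (2).

*Proof.* We may assume $G\ne0$. Choose the partition so that $\gamma$ has the same integral over each subinterval. The identity $G_c-G_\delta=(c-\delta)G_cG_\delta$ implies
$$\gamma(\delta)\ge\frac{\gamma(c)}{1+|c-\delta|\gamma(c)} .$$
Taking $c=c_j$ and integrating over $[d_j,d_{j+1}]$, we obtain $\ln4>2\ln(1+h_j\gamma(c_j))$. Hence $h_j\gamma(c_j)<1$, and Theorem 4 applies. ∎

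## V. Sharpness of the Main Theorem

In this section, we show that $\gamma_k=k+1$. We first construct an extremal matrix. We then construct a plant whose frequency response passes through several conjugates of this matrix.

### A. An extremal matrix

The construction starts from equally spaced eigenvalues. The link between half of such a spacing and a lower bound on a subspace is familiar from Kempf's work on minimal uncertainty [11]. Here the bound must be extended to the whole space.

**Lemma 6.** Let $\gamma_0>k+1$. There exist $n\le k+3$, a matrix $X\in\mathbb R^{n\times n}$, a nonzero $w\in\mathbb R^n$, and a diagonal matrix $D$ with entries in $[-1,1]$ such that

1. for every real $\delta$, the matrix $I-\delta X$ is invertible and $\|X(I-\delta X)^{-1}\|<\gamma_0$;
2. $X^iw=DX^{i+1}w$ for $0\le i\le k$.

*Proof.* Let $h=1/(k+1)$. On $\mathbb R^{k+2}$, with indices $0,\dots,k+1$, define
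$$D=\operatorname{diag}(-1+2jh),\qquad S_{jl}=\operatorname{sgn}(j-l),\qquad V=\Big\{f:\sum_jf_j=0\Big\}.$$
Counting signs gives $(S^TS)_{jl}=k+2-2|j-l|$ for $j\ne l$, and $(S^TS)_{jj}=k+1$. Write $\rho(f)=\sum_{j,l}|j-l|f_jf_l$. For $f\in V$ we then have
$$\|Sf\|^2=-2\rho(f)-\|f\|^2,\qquad\langle Df,Sf\rangle=h\rho(f).$$
Thus the skew-symmetric matrix $\Sigma_0=-hS$ satisfies
$$2\langle Df,\Sigma_0f\rangle-\|\Sigma_0f\|^2=h^2\|f\|^2\qquad\text{for }f\in V.$$

Let $n$ be the even number in $\{k+2,k+3\}$. If necessary, pad $D$, $\Sigma_0$ and the vectors of $V$ with zeros. Fix $\tau$ with $1/\gamma_0<\tau<h$. Since $n$ is even, there is an invertible skew-symmetric $\Sigma$ so close to $\Sigma_0$ that the form
$$2\langle Df,\Sigma f\rangle-\|\Sigma f\|^2-\tau^2\|f\|^2$$
is positive definite on $V$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$, and set $M=D+t\,\Sigma^{-T}\Pi$. Replacing $D$ by $M$ adds $2t\|\Pi f\|^2$ to the form. For large $t$, the form is therefore positive definite on $\mathbb R^n$. Since $\langle f,\Sigma f\rangle=0$, we find, for every real $\delta$ and every $f\in\mathbb R^n$,
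$$\|(M-\delta I)f\|^2\ge2\langle(M-\delta I)f,\Sigma f\rangle-\|\Sigma f\|^2\ge\tau^2\|f\|^2 .$$
Set $X=M^{-1}$. Then $X(I-\delta X)^{-1}=(M-\delta I)^{-1}$, which proves the first claim.

The conditions $D^if\in V$, $0\le i\le k$, are $k+1$ linear equations on $f\in\mathbb R^{k+2}$. Let $f$ be a nonzero solution. Because $M=D$ on $V$, we have $M^if=D^if$ for $0\le i\le k+1$. Hence $w=M^{k+1}f$ is nonzero and satisfies $X^iw=D^{k+1-i}f$ for $0\le i\le k+1$. This proves the second claim. ∎

### B. An extremal plant

The next proof uses reactance functions for boundary interpolation, a classical device of network theory; see, e.g., [12].

**Lemma 7.** Let $\Omega\subset\mathbb C^{n\times n}$ be open. Let $X_1,\dots,X_N$ be real matrices with $tX_a\in\Omega$ for all $a$ and all $t\in[0,1]$. Then there is a stable, strictly proper, real rational matrix $\hat G$ that maps the closed right half-plane into a compact subset of $\Omega$ and satisfies $\hat G(\mathrm ia)=X_a$ for $a=1,\dots,N$.

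*Proof.* There is a continuous path of real matrices in $\Omega$, defined on $[0,1]$, which starts at $0$ and visits the $X_a$ at distinct times $t_a\in(0,1)$. By Weierstrass approximation and a small Lagrange correction, we may take this path to be a real matrix polynomial $\Phi$.

Let $\mathbb D_+=\{z:|z|\le1,\ \operatorname{Re}z\ge0\}$. Choose $\alpha>0$ so small that $\Phi(z^\alpha)\in\Omega$ on $\mathbb D_+$ and the numbers $z_a=t_a^{1/\alpha}$ have sum at most one. By Mergelyan's theorem, $\Phi(z^\alpha)$ is a uniform limit of polynomials on $\mathbb D_+$. By conjugation symmetry, their coefficients can be taken real. Another small correction gives a real matrix polynomial $\Phi_1$ with
$$\Phi_1(\mathbb D_+)\subset\Omega,\qquad\Phi_1(0)=0,\qquad\Phi_1(z_a)=X_a .$$

Next, choose $\mu_a,\mu_a'>0$ such that
$$F_a(\sigma)=\mu_a\sigma+\frac{\mu_a'}\sigma+\sum_{b\ne a}\frac\sigma{\sigma^2+b^2}$$
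vanishes at $\sigma=\mathrm ia$. We have $\operatorname{Re}F_a\ge0$ in the right half-plane. Hence $1/(1+F_a)$ is stable and strictly proper, with values in $\mathbb D_+$ there. It equals $1$ at $\mathrm ia$, and $0$ at $\mathrm ib$ for $b\ne a$. The function
$$\hat G=\Phi_1\Big(\sum_a\frac{z_a}{1+F_a}\Big)$$
has the required properties. ∎

**Theorem 8 (Sharpness).** For every $k\ge0$ and $\gamma_0>k+1$, there is a robustly stable, strictly proper, rational $G$ with $\bar\gamma<\gamma_0$ that $H_k$ does not certify.

*Proof.* Take $X$, $w$ and $D$ from Lemma 6. Let $U_1,\dots,U_N$ be all the signed permutation matrices of size $n$, and set $X_a=U_aXU_a^T$. Let $\Omega$ be the open set of matrices $Y$ such that, for all $\delta\in[-1,1]$, the matrix $I-\delta Y$ is invertible and $\|Y(I-\delta Y)^{-1}\|<\gamma_0$. By Lemma 6, $tX_a\in\Omega$ for $t\in[0,1]$. The plant $G$ given by Lemma 7 is therefore robustly stable, with $\bar\gamma<\gamma_0$.

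Suppose that (1) holds with $H=H_k$ and an admissible $\mathcal K$. Apply the input $\mathbf u(t)=U_aw\cos(at)$, divide by $T$, and let $T\to\infty$. With
$$\xi=(Xw,\dots,X^{k+1}w,\;w,\dots,X^kw),$$
we obtain
$$\langle(I\otimes U_a)\xi,\;\mathcal K(I\otimes U_a)\xi\rangle\le-\varepsilon\|w\|^2<0\qquad\text{for all }a.\tag{7}$$
Write $\xi=\sum_j\xi^j\otimes e_j$, where the $e_j$ are the coordinate vectors of $\mathbb R^n$. By the second claim of Lemma 6, $\xi^j=(\eta_j,D_{jj}\eta_j)$ for some $\eta_j\in\mathbb R^{k+1}$.

Now average the left-hand side of (7) over $a$. The signs remove the cross terms, and the permutations distribute each remaining term evenly. The average is
$$\frac1n\sum_{j,l}\langle\xi^j\otimes e_l,\;\mathcal K(\xi^j\otimes e_l)\rangle .$$
Every term is nonnegative by admissibility, which contradicts (7). ∎

**Remark:** The same example exists on the channel $L_2[0,1]$. Replace $G$ by $\iota G\iota^*$, where $\iota:\mathbb R^n\to L_2[0,1]$ is an isometry. Any certificate for this plant compresses to a certificate for $G$.

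## VI. Filter Size in the KYP Test for PIEs

We now pass from (1) to the operator inequality that is used to verify it. We first show that the cascade satisfies this inequality under a natural hypothesis. We then bound the size of all competing filters from below.

### A. The KYP test

Suppose that $G$ is represented by the PIE
$$\mathcal T\dot{\mathbf x}=\mathcal A\mathbf x+\mathcal B\mathbf u,\qquad\mathbf y=\mathcal C\mathbf x+\mathcal D\mathbf u,$$
with operators in $\Pi_4$. A self-adjoint $\mathcal Q\in\Pi_4$ with $\mathcal Q\ge0$ defines a **PI storage function** and its formal derivative,
$$V_{\mathcal Q}(\mathbf x)=\langle\mathcal T\mathbf x,\mathcal Q\mathcal T\mathbf x\rangle,\qquad\dot V_{\mathcal Q}(\mathbf x,\mathbf u)=2\langle\mathcal T\mathbf x,\mathcal Q(\mathcal A\mathbf x+\mathcal B\mathbf u)\rangle .$$
We say that $\mathcal Q$ **proves the gain $g$ at $c$** if
$$\dot V_{\mathcal Q}(\mathbf x,\mathbf u)\le g^2\|\mathbf u-c\mathbf y\|^2-\|\mathbf y\|^2\qquad\text{for all vectors }\mathbf x,\mathbf u .\tag{8}$$
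This is the bounded-real inequality for the fixed parameter $\delta=c$.

Let $H$ be represented by a PIE $\{\mathcal T_H,\mathcal A_H,\mathcal B_H,\mathcal C_H,\mathcal D_H\}$ with state space $\mathbf Z^{(r_0,r)}$. We call $r$ its number of **distributed states**. We call the filter **well-posed** if $\mathcal T_H$ is injective and $\mathcal A_H\mathcal T_H^{-1}$, defined on the range of $\mathcal T_H$, generates a $C_0$-semigroup on $\mathbf Z^{(r_0,r)}$.

The augmented PIE consists of the plant, one copy of $H$ driven by $\mathbf y$, and one copy of $H$ driven by $\mathbf u$. Its state is $(\mathbf x,\mathbf z_1,\mathbf z_2)$. Its output $\mathbf w$ is the pair of filter outputs.

**Definition 9.** The filter $H$ **passes the KYP test** for $G$ if there exist an admissible $\mathcal K$, a number $\varepsilon>0$, and a PI storage function $V_{\mathcal P}$ of the augmented PIE such that
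$$\dot V_{\mathcal P}+\langle\mathbf w,\mathcal K\mathbf w\rangle\le-\varepsilon\|\mathbf u\|^2\qquad\text{for all vectors }\mathbf x,\mathbf z_1,\mathbf z_2,\mathbf u .\tag{9}$$

This is the test of [8, Cor. 8 and Thm. 9], written as the dissipation inequality used in the proof of [8, Lemma 7].

### B. Construction of the storage function

**Theorem 10.** Suppose that, for each $0\le j\le k$, some $\mathcal Q_j$ proves a gain $g_j\in(0,1/h_j)$ at $c_j$. Then $H_k$, realized as a cascade of $k$ copies of the plant, passes the KYP test with the matrix $K$ of Lemma 3.

*Proof.* Write $\mathbf x_0=\mathbf x$, $\mathbf z_1=(\mathbf x_1,\dots,\mathbf x_k)$ and $\mathbf z_2=(\mathbf x_0',\dots,\mathbf x_{k-1}')$. Set $u_0=u_0'=\mathbf u$ and
$$u_{i+1}=\mathcal C\mathbf x_i+\mathcal Du_i,\qquad u'_{i+1}=\mathcal C\mathbf x'_i+\mathcal Du'_i .$$
Then $\mathbf w=(u_+,u'_-)$, where $u'_-=(u'_0,\dots,u'_k)$.

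Let $\chi_j=\sum_i\ell_{ji}\mathbf x_i$. By linearity, $\chi_j$ obeys the plant equations with input $\alpha_j$ and output $\beta_j$. Define
$$V_1=\sum_{j=0}^kh_j\theta_jV_{\mathcal Q_j}(\chi_j).$$
Combining (8), (6), (3) and (4), we get
$$\dot V_1+\left\langle\begin{bmatrix}u_+\\u_-\end{bmatrix},K\begin{bmatrix}u_+\\u_-\end{bmatrix}\right\rangle\le-\epsilon\kappa\sum_{i=0}^{k+1}\|u_i\|^2 .$$
Inequality (9) must also hold at unreachable states, where the errors $e_i=u'_i-u_i$ need not vanish. We have $e_0=0$. By Young's inequality, there is a constant $C$ such that
$$\dot V_1+\langle\mathbf w,K\mathbf w\rangle\le-\frac{\epsilon\kappa}2\|\mathbf u\|^2+C\sum_{i=1}^k\|e_i\|^2 .\tag{10}$$

To cancel the last term, choose $j$ with $d_j\le0\le d_{j+1}$. Then (8) and (6) give
$$\theta_j\dot V_{\mathcal Q_j}\le\|\mathbf u\|^2+2\|\mathbf u\|\|\mathbf y\|-\epsilon\|\mathbf y\|^2 .$$
Hence a positive multiple $\mathcal Q$ of $\mathcal Q_j$ satisfies $\dot V_{\mathcal Q}\le b\|\mathbf u\|^2-\|\mathbf y\|^2$ for some $b>0$. The difference $\mathbf x'_i-\mathbf x_i$ obeys the plant equations with input $e_i$ and output $e_{i+1}$. Therefore
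$$V_2=C\sum_{i=0}^{k-1}(1+b)^{k-1-i}\,V_{\mathcal Q}(\mathbf x'_i-\mathbf x_i)$$
satisfies $\dot V_2\le-C\sum_{i=1}^k\|e_i\|^2$. The sum $V_1+V_2$ is a PI storage function of the augmented PIE, and by (10) it satisfies (9). ∎

### C. A system of transport equations

Fix an integer $m\ge1$ and a number $\lambda>0$. With blocks of size $m\times m$, define
$$J=\begin{bmatrix}0&-I&0&0\\I&0&0&0\\0&0&0&-I\\0&0&I&0\end{bmatrix},\quad E_1=\begin{bmatrix}I\\0\\0\\0\end{bmatrix},\quad E_2=\begin{bmatrix}0\\0\\I\\0\end{bmatrix},\quad N_1=\frac1{\sqrt2}\begin{bmatrix}I\\I\\0\\0\end{bmatrix},\quad N_2=\frac1{\sqrt2}\begin{bmatrix}0\\0\\I\\-I\end{bmatrix},$$
and $B=E_2N_1^T+E_1N_2^T$. Let $G$ be the plant
$$\phi_t=-\phi_s+\lambda\mathbf u,\qquad\phi(0,t)=B\phi(1,t),\qquad\mathbf y=J\phi,\tag{11}$$
where $s\in[0,1]$ and $\phi(s,t)\in\mathbb R^{4m}$. It describes two lines joined in a ring. Under the feedback $\mathbf u=\delta\mathbf y$, each line rotates its signal by the angle $\omega=\lambda\delta$ and passes one component on to the other line.

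The matrix $B$ has spectral radius $1/\sqrt2$. Thus (11) is a PIE in the variable $\mathbf x=\phi_s$, with
$$(\mathcal T\mathbf x)(s)=(I-B)^{-1}B\int_0^1\mathbf x(\theta)d\theta+\int_0^s\mathbf x(\theta)d\theta,$$
and $\mathcal A=-I$, $\mathcal B=\lambda I$, $\mathcal C=J\mathcal T$, $\mathcal D=0$. The method of characteristics gives a $C_0$-semigroup, and the feedback is a bounded perturbation of its generator. So the loop is well-posed for every real $\delta$.

We will use the identities $N_i^Te^{\omega J}E_j=0$ for $i\ne j$ and $N_i^Te^{\omega J}E_i=f_i(\omega)I$, where
$$f_1(\omega)=\cos(\omega-\pi/4),\qquad f_2(\omega)=\cos(\omega+\pi/4),\qquad f_1^2+f_2^2=1 .$$

**Lemma 11.** For the plant (11) and every real $c$, some $\mathcal Q\in\Pi_4$ proves the gain $7\lambda$ at $c$. In particular, $G$ is robustly stable and $\bar\gamma\le7\lambda$.

*Proof.* Let $\omega=\lambda c$, and solve $a_1=1+f_2^2a_2$ and $a_2=1+f_1^2a_1$. Each $a_i$ has the form $(1+t)/(1-t+t^2)$ with $t\in[0,1]$, so $0<a_i\le5/2$. Define
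$$Q(s)=e^{\omega J(s-1)}\left(a_1N_1N_1^T+a_2N_2N_2^T\right)e^{-\omega J(s-1)}+(1-s)I .$$
Then $0\le Q(s)\le\frac72I$ and $Q'+\omega(QJ-JQ)=-I$. With $b_i=N_i^T\phi(1)$, the boundary condition gives
$$\phi(0)^TQ(0)\phi(0)=(1+f_2^2a_2)|b_1|^2+(1+f_1^2a_1)|b_2|^2=\phi(1)^TQ(1)\phi(1).$$
Let $\mathcal Q$ be multiplication by $2Q$. Write $\phi_t=-\phi_s+\omega J\phi+\lambda(\mathbf u-c\mathbf y)$ and integrate by parts. Since $\|\mathbf y\|=\|\phi\|$, we obtain
$$\dot V_{\mathcal Q}\le-2\|\phi\|^2+14\lambda\|\phi\|\,\|\mathbf u-c\mathbf y\|\le49\lambda^2\|\mathbf u-c\mathbf y\|^2-\|\mathbf y\|^2 .$$
This is (8). Integration in time gives $\gamma(c)\le7\lambda$. ∎

### D. A lower bound for all well-posed filters

In finite dimensions, dynamic scalings yield Lyapunov functions that are rational in the parameter [13]. We use this idea at the level of the coefficient $R_0$, where only the distributed states of the filter contribute to the degree.

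**Theorem 12 (Filter size).** Let $G$ be the plant (11). Then the following hold.

1. A well-posed PIE filter with at most $28m\lambda$ distributed states passes the KYP test.
2. If a well-posed PIE filter with state space $\mathbf Z^{(r_0,r)}$ passes the KYP test, then, whatever the value of $r_0$,
$$r\ge m\left(\frac\lambda\pi-\frac12\right).$$
Moreover, $r\ge1$ if $\lambda\ge\pi/4$.

*Proof.* For the first claim, apply Theorem 10 and Lemma 11 with the uniform partition and $k=\lfloor7\lambda\rfloor$. The cascade has $4mk$ distributed states. It is well-posed because its copies are coupled through bounded operators.

For the second claim, call $\delta\in[-1,1]$ a *node* if $\omega=\lambda\delta$ is an odd multiple of $\pi/4$. The nodes are nonzero, and they alternate between $|f_1|=1$ and $|f_2|=1$. Their number $\nu$ satisfies $\nu\ge4\lambda/\pi-1$, and $\nu\ge2$ if $\lambda\ge\pi/4$. It therefore suffices to assume $\nu\ge2$ and prove
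$$4r\ge m(\nu-1).\tag{12}$$

*Step 1: Elimination of the filter state.* Let $\mathcal P$, $\mathcal K$ and $\varepsilon$ satisfy (9). Define
$$W_\delta(\phi,\zeta)=\langle(\phi,\zeta,\delta\zeta),\;\mathcal P(\phi,\zeta,\delta\zeta)\rangle .$$
In (9), take $\mathbf u=\delta\mathbf y$ and $\mathbf z_2=\delta\mathbf z_1$, and write $\phi=\mathcal T\mathbf x$ and $\zeta=\mathcal T_H\mathbf z_1$. The second filter output is then $\delta$ times the first, so $\langle\mathbf w,\mathcal K\mathbf w\rangle\ge0$. Hence $\frac d{dt}W_\delta\le-\varepsilon\delta^2\|\phi\|^2$ along classical solutions of
$$\phi_t=-\phi_s+\omega J\phi,\qquad\dot\zeta=\mathcal A_H\mathcal T_H^{-1}\zeta+\mathcal B_HJ\phi ,$$
with the boundary condition in (11). These equations generate a $C_0$-semigroup, so the integrated inequality extends to all initial states.

Let superscripts $0$ and $1$ denote values at the times $0$ and $1$. There is a constant $C$ such that, at all nodes,
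$$\|\zeta^1\|^2\le C\left(\|\zeta^0\|^2+\|\phi^0\|^2\right).$$
Consider a node with $|f_1|=1$. Given a scalar $\psi\in L_2[0,1]$ and $a\in\mathbb R^m$, choose
$$\phi^0(s)=\psi(s)e^{\omega Js}E_1a .$$
For $t\le1$, the solution equals $\psi(s-t)e^{\omega Js}E_1a$ when $s>t$, and $f_1\psi(1+s-t)e^{\omega Js}E_2a$ when $s<t$. Its norm is therefore constant, and
$$\phi^1(s)=\pm\psi(s)e^{\omega Js}E_2a .$$
For $\eta>0$, define
$$U^\eta_\delta(\phi)=\min_\zeta\left\{W_\delta(\phi,\zeta)+\eta\|\zeta\|^2\right\}.$$
We bound $U^\eta_\delta(\phi^1)$ by inserting $\zeta^1$, use the integrated inequality, and then minimize over $\zeta^0$. This gives
$$U^\eta_\delta(\phi^1)\le U^{C\eta}_\delta(\phi^0)+(C\eta-\varepsilon\delta^2)\|\phi^0\|^2 .\tag{13}$$

*Step 2: Removal of the compact terms.* For a measurable set $A\subset[0,1]$, let $\psi_i$ be the indicator of $A$ times the $i$-th Rademacher function. Then $\psi_i^2=\mathbf 1_A$ and $\psi_i\to0$ weakly. Compact operators therefore contribute nothing to the limit of a quadratic form along such a sequence. In particular, the coefficient $R_0(s)$ of $\mathcal P$, which has size $4m+2r$, is symmetric and positive semidefinite almost everywhere.

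For a positive semidefinite matrix $\Lambda$ of this size, define the symmetric matrix $S^\eta_\delta(\Lambda)$ by
$$x^TS^\eta_\delta(\Lambda)x=\min_{z\in\mathbb R^r}\left\{(x,z,\delta z)^T\Lambda\,(x,z,\delta z)+\eta|z|^2\right\}.$$
It is continuous in $\Lambda$ and nondecreasing in $\eta$.

If $\mathcal W_{ij}$ are the operator blocks of $W_\delta$, then $U^\eta_\delta$ is the quadratic form of
$$\mathcal W_{11}-\mathcal W_{12}(\mathcal W_{22}+\eta I)^{-1}\mathcal W_{12}^* .$$
Replace $\mathcal P$ by multiplication by $R_0$, extended by zero on the finite-dimensional components. This changes each factor above by a compact operator. Hence the operator of $U^\eta_\delta$ is multiplication by $S^\eta_\delta(R_0(s))$ plus a compact operator.

Now insert $\psi=\psi_i$ in (13) and let $i\to\infty$. Since $A$ and $a$ are arbitrary, we find that for almost every $s$,
$$E_2^Te^{-\omega Js}S^\eta_\delta(R_0(s))\,e^{\omega Js}E_2\le E_1^Te^{-\omega Js}S^{C\eta}_\delta(R_0(s))\,e^{\omega Js}E_1+(C\eta-\varepsilon\delta^2)I .$$
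At nodes with $|f_2|=1$, the same argument gives this inequality with $E_1$ and $E_2$ exchanged.

One exceptional null set serves all nodes and all rational $\eta>0$. Since $R_0$ is bounded, there are points $s_i\to0$ outside this set with $R_0(s_i)\to\Lambda\ge0$. Write $S^\eta_\delta=S^\eta_\delta(\Lambda)$. At nodes with $|f_1|=1$, we obtain
$$E_2^TS^\eta_\delta E_2\le E_1^TS^{C\eta}_\delta E_1+(C\eta-\varepsilon\delta^2)I,$$
and the exchanged inequality holds at the other nodes.

The matrices $S^\eta_\delta$ are positive semidefinite and monotone in $\eta$, so they converge as $\eta\downarrow0$. Thus $S^{C\eta}_\delta-S^\eta_\delta\to0$. We can therefore fix $\eta>0$ such that
$$Y(\delta)=E_2^TS^\eta_\delta E_2-E_1^TS^\eta_\delta E_1$$
is alternately negative definite and positive definite at consecutive nodes.

*Step 3: Counting zeros.* The minimization defining $S^\eta_\delta$ gives
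$$S^\eta_\delta=\Lambda_{11}-L(\delta)^TZ(\delta)^{-1}L(\delta).$$
Here $\Lambda_{11}$ is the leading $4m\times4m$ block of $\Lambda$, the matrix $L$ is affine in $\delta$, and $Z\ge\eta I$ is an $r\times r$ matrix polynomial of degree at most two. With $Y_0=E_2^T\Lambda_{11}E_2-E_1^T\Lambda_{11}E_1$, the Schur determinant formula gives
$$\det\begin{bmatrix}Y_0&(LE_2)^T&(LE_1)^T\\LE_2&Z&0\\LE_1&0&-Z\end{bmatrix}=(-1)^r(\det Z)^2\det Y .$$
Give weight zero to the first $m$ indices and weight one to the remaining $2r$. The degree of each entry is at most the sum of its row and column weights. The left-hand side is thus a polynomial of degree at most $4r$. It is nonzero at the nodes. Hence $\det Y$ has at most $4r$ real zeros, counted with multiplicity.

On the other hand, each of the $m$ ordered eigenvalues of $Y$ vanishes between any two consecutive nodes. At any point, the order of vanishing of $\det Y$ is at least $\dim\ker Y$. So $\det Y$ has at least $m(\nu-1)$ real zeros, counted with multiplicity. This proves (12). ∎

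**Remark:** The closed-loop equation $\phi_t=-\phi_s+\omega J\phi$, with the boundary condition in (11), is stable for every real $\omega$. Nevertheless, a well-posed filter with $r$ distributed states can pass the KYP test on $|\omega|\le\lambda$ only if $\lambda\le\pi(r/m+1/2)$. This limit is unaffected by the polynomial degrees used to parameterize $\mathcal P$ and $\mathcal K$.

## VII. Examples

The following consequences require no numerical computation.

*Example 1 (One copy).* For $k=1$ and the partition $\{-1,0,1\}$, Lemma 3 gives
$$P=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad R=\frac12\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Inequality (1) becomes $\langle\mathbf u,(I-G^2)\mathbf u\rangle_T\ge\varepsilon\|\mathbf u\|_T^2$, which is strict passivity of $I-G^2$. By Theorem 4, it holds for every robustly stable plant with $\bar\gamma<2$. By Theorem 8, optimizing over all admissible $\mathcal K$ does not raise this guarantee.

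*Example 2 (Approaching the stability margin).* Suppose that the loop is well-posed and stable for $|\delta|<\lambda_*$, and that $\gamma(\delta)\le C/(\lambda_*-|\delta|)$. For $\lambda<\lambda_*$, the gain integral of the scaled plant $\lambda G$ is
$$\int_{-\lambda}^\lambda\gamma(\delta)\,d\delta\le2C\ln\frac{\lambda_*}{\lambda_*-\lambda}.$$
By Corollary 5, $k$ copies certify the interval $[-\lambda,\lambda]$ whenever
$$\lambda<\lambda_*\left(1-2^{-(k+1)/C}\right).$$
Under this growth condition, the certified interval converges geometrically to $(-\lambda_*,\lambda_*)$.

*Example 3 (Parameter-dependent storage functions).* Under the hypotheses of Theorem 10, set
$$\pi_j(\delta)=\prod_{i\ne j,\,j+1}(\delta-d_i),\qquad\mathcal Q(\delta)=\sum_{j=0}^kh_j\theta_j\,\pi_j(\delta)^2\,\mathcal Q_j .$$
When $\mathbf u=\delta\mathbf y$, inequalities (8) and (6), together with (5) with its coefficients reversed, give
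$$\dot V_{\mathcal Q(\delta)}\le\Big[(\delta^2-1)\prod_{i=1}^k(\delta-d_i)^2-\epsilon\sum_{j=0}^kh_j\pi_j(\delta)^2\Big]\|\mathbf y\|^2 .$$
The $\pi_j$ have no common zero, so the bracket is negative on $[-1,1]$. We thus obtain a storage function of degree at most $2k$ in $\delta$. In contrast to the bound in [7], this degree does not involve the state dimension.

## VIII. Conclusion

We studied the size of dynamic multipliers for a bounded plant with one real constant parameter. First, we showed that $k$ copies of the plant certify every robustly stable loop with worst-case gain below $k+1$, on channels of any dimension. Second, we showed that this constant cannot be increased. Third, we carried the construction over to the KYP test for PIEs, given PI storage functions at $k+1$ parameter values. For the transport equations (11) with large $\lambda$, we found that the least number of distributed states in a well-posed filter that passes this test is of order $m\lambda$. This last lower bound concerns PI storage functions of the form used in [8]. We have not determined its best constant, or whether it persists for more general storage functions.

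## References

[1] M. K. H. Fan, A. L. Tits, and J. C. Doyle, "Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[2] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[3] G. Meinsma, Y. Shrivastava, and M. Fu, "A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[4] C. W. Scherer and J. Veenman, "Stability analysis by dynamic dissipation inequalities: On merging frequency-domain techniques with time-domain conditions," arXiv:1803.05804, 2018.

[5] T. Iwasaki and G. Shibata, "LPV system analysis via quadratic separator for uncertain implicit systems," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[6] P.-A. Bliman, "A convex approach to robust stability for linear systems with uncertain scalar parameters," *SIAM J. Control Optim.*, vol. 42, 2004.

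[7] X. Zhang, P. Tsiotras, and T. Iwasaki, "Lyapunov-based exact stability analysis and synthesis for linear single-parameter dependent systems," *Int. J. Control*, vol. 83, 2010.

[8] A. Talitckii, P. Seiler, and M. M. Peet, "Integral quadratic constraints with infinite-dimensional channels," in *Proc. American Control Conference*, 2023.

[9] T. Lenssen, A. Talitckii, M. Peet, and A. Das, "A $\mu$-analysis and synthesis framework for partial integral equations using IQCs," arXiv:2511.14896, 2025.

[10] M. M. Peet, "Representation of networks and systems with delay: DDEs, DDFs, ODE-PDEs and PIEs," *Automatica*, vol. 127, 2021.

[11] A. Kempf, "Fields over unsharp coordinates," *Phys. Rev. Lett.*, vol. 85, 2000.

[12] D. C. Youla and M. Saito, "Interpolation with positive-real functions," *J. Franklin Inst.*, vol. 284, 1967.

[13] P. Seiler, U. Topcu, A. Packard, and G. Balas, "Parameter-dependent Lyapunov functions for linear systems with constant uncertainties," *IEEE Trans. Autom. Control*, vol. 54, 2009.
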